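# Sharp Adaptation Rates for Containment of Adaptive Metropolis Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study adaptive Metropolis algorithms on $\mathbb R^d$ with an arbitrary adaptation rule. Bai, Roberts and Rosenthal proved ergodicity for exponentially tailed targets when the proposals have a large first moment in every direction. We remove this moment condition and find the sharp adaptation rate that replaces it. For arbitrary symmetric, uniformly locally positive proposals, Containment and ergodicity hold if the change of kernel at time $n$ is $o((\log n)^{-2})$ almost surely, or $o((\log n)^{-3})$ in mean. For proposals of bounded shape, such as Gaussian mixtures with unrestricted covariances, the rates are $o(1)$ and $o((\log n)^{-1})$. Counter examples show that in none of the four cases can $o$ be replaced by $O$. The target need only give one fixed Metropolis chain a spectral gap.

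## 1 Introduction

The efficiency of a Metropolis algorithm depends on its proposal distribution, and a good proposal is seldom known in advance. Adaptive algorithms, such as that of Haario *et al.* [8], learn the proposal during the run. Their output is not a Markov chain, and it need not converge to the target.

Roberts and Rosenthal [14] showed that convergence follows from Diminishing Adaptation and Containment. The user controls the first condition, but the second has to be proved. The main result of Bai, Roberts and Rosenthal (BRR) [2, Proposition 5.4 and Theorem 5.5] proves it for exponentially tailed, strongly decreasing targets, provided that the proposal densities $q_\gamma$ satisfy

$$\inf_{\gamma}\ \inf_{|u|=1}\int_{\{|z|\ge 3/(\beta\epsilon),\ |z/|z|-u|<\epsilon/3\}}|z|\,q_\gamma(z)\,dz>\frac{3}{\beta\epsilon(e-1)}. \tag{1}$$

Here $\beta>0$ and $\epsilon\in(0,1)$ are limited by the tails of the target. The cone in (1) has exponentially small solid angle. For given $\beta$, an isotropic proposal therefore satisfies (1) only if its mean step length is exponentially large in $d$.

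Later work has avoided (1) by restricting the algorithm in other ways. Saksman and Vihola [17], Vihola [18] and Fort *et al.* [7] treat empirical covariance adaptation for tails lighter than exponential, and [18] also covers the one-dimensional Laplace target. Atchadé and Fort [1] allow heavier tails, with proposal covariances in a compact set. Craiu *et al.* [6] and Rosenthal and Yang [16] require bounded jumps and a fixed kernel outside a compact set. The general criteria in [7] and in Chotard [5] presuppose control of where the process is. We know of no result that removes (1) for general adaptation rules and unrestricted proposal scales.

This paper gives such a result. Let $D_n$ be the total variation change of the kernel at time $n$. For the targets of BRR, and for many others, each entry of the following table implies Containment and ergodicity, without (1).

| Proposals (symmetric, uniformly locally positive) | Almost surely | In mean |
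|---|---|---|
| arbitrary | $D_n=o((\log n)^{-2})$ | $\mathbf E D_n=o((\log n)^{-3})$ |
| of bounded shape | $D_n=o(1)$ | $\mathbf E D_n=o((\log n)^{-1})$ |

In particular, any polynomial rate of adaptation suffices. In every dimension $d\ge2$, each entry becomes insufficient when $o$ is replaced by $O$.

Section 2 sets out the notation and assumptions, and Section 3 gives the counter examples. Section 4 shows that a multi-step drift condition keeps a slowly adapting chain tight. Section 5 verifies this condition, proves the main result (Theorem 5.5), and shows that it fails for heavy tails.

## 2 Preliminaries

The target $\pi\propto e^{-U}$ is a positive continuous density on $\mathbb R^d$. All our targets turn out to be bounded, and we normalise $U\ge0$. We write $\nu(x)=x/|x|$, and $\|\cdot\|$ for total variation distance. The letter $c$ denotes positive constants which may change from line to line.

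For a symmetric probability measure $Q$, the Metropolis kernel $P_Q$ draws $z\sim Q$ and moves from $x$ to $x+z$ with probability $1\wedge\pi(x+z)/\pi(x)$. It is $\pi$-reversible and affine in $Q$, and $\|P_Q(x,\cdot)-P_{Q'}(x,\cdot)\|\le\|Q-Q'\|$.

Let $\{q_\gamma\}_{\gamma\in\mathcal Y}$ be a measurable family of symmetric densities, with Metropolis kernels $P_\gamma$. An *adaptive Metropolis algorithm* is a process $(X_n,\Gamma_n)$, adapted to a filtration $(\mathcal G_n)$ and started at a deterministic value, such that
$$\mathbf P(X_{n+1}\in\cdot\mid\mathcal G_n)=P_{\Gamma_n}(X_n,\cdot).$$
It is *ergodic* if $\|\mathcal L(X_n)-\pi\|\to0$ from every starting value. Hypotheses on the adaptation are likewise imposed for every starting value. We write $\mathbf P_{x,\gamma}$ and $\mathbf E_{x,\gamma}$ for the non-adaptive chain with kernel $P_\gamma$ started at $x$. Accepted and rejected moves each contribute at most $e^{U(x)}$ to $P_Qe^U(x)$, so

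$$\mathbf E\big[e^{U(X_{n+1})}\mid\mathcal G_n\big]\le2e^{U(X_n)}. \tag{2}$$

**Definition 2.1** (Containment). *For each $\epsilon>0$, the variables $\inf\{k\ge1:\|P^k_{\Gamma_n}(X_n,\cdot)-\pi\|\le\epsilon\}$, $n\ge0$, are bounded in probability.*

**Definition 2.2** (Diminishing Adaptation). *The variables $D_n=\sup_x\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|$ tend to zero in probability, or equivalently in mean.*

**Theorem 2.1** ([14]). *Containment and Diminishing Adaptation together imply ergodicity.*

We shall measure adaptation by the backward maximal average
$$D_n^*=\max_{1\le h\le n}\frac1h\sum_{i=n-h}^{n-1}D_i .$$

**Lemma 2.2.** *Let $a\ge0$. Each of the following implies that $(\log n)^aD_n^*\to0$ in probability:*

*(i) $(\log n)^aD_n\to0$ almost surely;*

*(ii) $(\log n)^{a+1}\mathbf ED_n\to0$;*

*(iii) $D_n\le B_n$ for independent Bernoulli variables $B_n$ with $(\log n)^a\mathbf EB_n\to0$.*

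Proof: The averages with $h>n/2$ are at most $\frac2n\sum_{i<n}D_i$. This is $o((\log n)^{-a})$, almost surely in case (i) and in mean in the other cases.

Now consider $h\le n/2$. Case (i) is immediate. In case (ii), restrict $h$ to powers of two and to $\lfloor n/2\rfloor$, at the cost of a factor two, and bound the maximum of these $O(\log n)$ averages by their sum. In case (iii), dominate the $B_i$, $i\ge n/2$, by i.i.d. Bernoulli variables of mean $p=\sup_{i\ge n/2}\mathbf EB_i$. By the maximal ergodic inequality, their maximal average exceeds $t$ with probability at most $p/t$. □

Fix $\delta>0$. Let $q_0$ be the uniform density on $\{|z|\le\delta\}$, and $P_0$ its Metropolis kernel.

**Assumption 2.1** (Uniform Local Positivity). *There is $\theta\in(0,1)$ such that $q_\gamma\ge\theta q_0$ for all $\gamma$.*

Both $\theta$ and $\delta$ may be arbitrarily small. BRR state local positivity for each $\gamma$ separately. Their argument rests on a minorisation that is uniform in $\gamma$, and we make the uniformity explicit. The next assumption is their hypothesis on the target.

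**Assumption 2.2** (Exponential Tail and Strong Decrease). *$U$ is continuously differentiable outside a compact set, and*
$$\liminf_{|x|\to\infty}\langle\nu(x),\nabla U(x)\rangle>0,\qquad\liminf_{|x|\to\infty}\langle\nu(x),\nu(\nabla U(x))\rangle>0 .$$

**Assumption 2.3** (Bounded Shape). *For each $\eta>0$ there is an integer $r$ with the following property. For every $\gamma$ there are uniform probability densities $u_1,\dots,u_r$ on ellipsoids, not necessarily distinct or centred, such that $\int(q_\gamma-u_1-\dots-u_r)_+\le\eta$.*

**Remark 2.1.** A single density satisfies Assumption 2.3: take many copies of one large ball. The assumption is preserved by arbitrary invertible linear maps and by mixtures with a bounded number of components. It therefore covers such mixtures of Gaussian, uniform and (for fixed degrees of freedom) Student proposals, with no bounds on their scale matrices.

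## 3 Counter Examples

The examples of this section show that (1) cannot simply be deleted from the theorem of BRR. They share one target.

Every integer $N$ has a unique ternary expansion with digits $-1,0,1$. Let $g(N)$ count the non-zero digits. Adding $\pm3^i$ flips the signs of a run of digits and then creates or removes one non-zero digit. Hence $|g(N\pm3^i)-g(N)|=1$, and the difference is $+1$ if digit $i$ of $N$ is zero. Put $\chi(t)=3t^2-2t^3$ and
$$G(N+t)=(1-\chi(t))g(N)+\chi(t)g(N+1),\qquad0\le t\le1.$$
Then $G$ is $C^1$, $|G'|\le3/2$, $0\le G(t)\le c\log(2+|t|)$, and $|G(t\pm3^i)-G(t)|\le1$. Moreover,

$$G(N+t)=g(N)+G(t)\qquad\text{if }N\in3^i\mathbb Z\text{ and }|t|+1<3^i/2. \tag{3}$$

For $d\ge2$ define
$$U(x)=2\sqrt{1+|x|^2}+G(x_2).$$
We have $|\nabla U|\le4$ and $\liminf\langle\nu(x),\nabla U(x)\rangle\ge1/2$, so Assumption 2.2 holds. Take $\delta=10^{-3}$, and write $x^\perp=(x_2,\dots,x_d)$.

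When most digits of $x_2$ vanish, changing a random digit tends to raise $U$. Our first algorithm uses this to climb, and it adapts just fast enough to erase the digits before they fill up. The idea of using a blank tape as fuel comes from Bennett [4].

**Example 3.1.** *Fix a large integer $j_0$. Time is divided into cycles $j=j_0,j_0+1,\dots$. Put $s_j=\frac1{20}\log_3j$ and $k_j=\lfloor s_j/20000\rfloor$. Cycle $j$ has $200k_j$ steps.*

*Call the cycle* good *if its starting point $x$ has $U(x)\ge j$ and $|x^\perp|\le j^{1/4}$. In that case let $x'$ be the point of the first coordinate axis with $x_1'x_1<0$ and $U(x')=U(x)-7k_j$, and put $v=x'-x$. Otherwise put $v=0$.*

*At step $t=0,\dots,200k_j-1$ of the cycle, propose the increment $W+\xi$. Here $\xi\sim q_0$, all signs are fair, and independently of $\xi$:*

- *with probability $1/2$, $W=\pm3^{\lceil S\rceil}e_2$ with $S$ uniform on $[s_j,2s_j]$ (a* digit move*);*
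- *with probability $w_t=10k_j^{-2}(k_j-|t-k_j|)_+$, $W=\pm v$ (a* reset*);*
- *otherwise $W=0$.*

**Proposition 3.2.** *For all large $j_0$, Example 3.1 satisfies Assumption 2.1 with $\theta=1/4$, and $D_n\le c/\log^2(j_0+n)$ surely, with $c$ independent of $j_0$. If $U(X_0)\ge2j_0$ and $|X_0^\perp|\le1$, then*
$$\mathbf P\big(U(X_n)\ge n/30\text{ for all }n\big)\ge1/2 .$$
*In particular, the algorithm is not ergodic.*

Proof: We have $w_t\le1/4$, which gives Assumption 2.1. Within cycle $j$, the proposal changes by at most $10/k_j^2$ per step. Between cycles the reset has weight zero, and the law of $S$ changes by $O(1/j)$. Since $j_0+n\le j^2$ during cycle $j$, the bound on $D_n$ follows.

*One good cycle.* Write $k=k_j$. Let $y$ be the running sum of the accepted increments in the cycle, with the terms $\pm v$ omitted. Then
$$|y|\le200k(3j^{1/10}+\delta)\le j^{1/8}.$$
The state is $x+y$ or $x'+y$ until a reset in the wrong direction is accepted, that is, $-v$ from $x+y$ or $+v$ from $x'+y$. Call this an *accident*. Since $|x_1|,|x_1'|\ge j/3$, an accident would raise $U$ by at least $j$. As $\sum_tw_t=10$, its probability is at most $10e^{-j}$.

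Within distance $j^{1/8}$ of $x$ or $x'$, the derivative of $\sqrt{1+|\cdot|^2}$ along $e_2$ is $O(j^{-3/4})$. So at such a point $z$, an increment other than a reset changes $U$ by $G(z_2+W_2)-G(z_2)$, up to an error of at most $5\delta$. After $t$ steps, therefore,

$$|U(x+y)-U(x)|\le1.005\,t,\qquad|U(x'+y)-U(x')|\le1.005\,t. \tag{4}$$

Without an accident, it follows that $U\ge U(x)-208k$ throughout the cycle.

Resets are proposed only in the first $2k$ steps. By (4), a reset from the side of $x$ to the side of $x'$ lowers $U$ by at least $2k$ and is always accepted. A reset back is accepted with probability at most $e^{-2k}$. The probability that $+v$ is never proposed is at most $e^{-5}$. Hence, with probability at least $1-e^{-5}-o(1)$, after $2k$ steps there has been no accident, the state is $x'+y$, and $U\ge U(x)-10k$.

On this event, the second coordinate during the remaining $198k$ steps has the form $N+\zeta$. Here $|\zeta|\le200k\delta$, and $N$ is a sum of at most $200k$ terms $\pm3^i$ with $i\ge s_j$. Thus $g(N)\le s_j/100$. Each value of $\lceil S\rceil$ has probability at most $1/s_j$, so a digit move selects a zero digit of $N$ with probability at least $0.99$. By (3), it then proposes a change of $U$ in $[0.995,1.005]$. The conditional mean increment of $U$ is consequently at least
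$$0.495\cdot0.995\,e^{-1.005}-0.005\cdot1.005-0.5\cdot0.005>0.17 .$$
The increments are bounded. By Azuma's inequality, these steps gain at least $29k$ with probability $1-o(1)$.

Say that the cycle *succeeds* if it has no accident and ends at $x'+y$ with $U\ge U(x)+19k$. We have shown that, for large $j_0$, every good cycle succeeds with conditional probability at least $0.99$.

*All cycles.* Put $I_j=0$ if cycle $j$ is good and does not succeed, and $I_j=1$ otherwise. The variable $Y_j=(227I_j-208)k_j$ has conditional mean at least $16k_j$. Consider the following events:

- cycle $j$ is good and has an accident;
- $\sum_{i=j_0}^jY_i<10\sum_{i=j_0}^jk_i-j_0$;
- $I_i=0$ for $\lceil j^{1/10}\rceil$ consecutive indices ending at $j$.

Their probabilities are at most $10e^{-j}$, $\exp(-cj/\log^2j)$ (by Azuma's inequality), and $100^{-j^{1/10}}$. For large $j_0$, with probability at least $1/2$ none of them occurs for any $j\ge j_0$.

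In that case every cycle is good, by induction. Indeed, if cycles $j_0,\dots,j$ are good and cycle $j$ ends at time $n$, then
$$U(X_n)\ge2j_0+\sum_{i=j_0}^jY_i\ge j_0+\frac n{20}\ge j+1,\qquad|X_n^\perp|\le1+\lceil j^{1/10}\rceil j^{1/8}\le j^{1/4}.$$
Finally, at any time $n$ within cycle $j$ we have $U(X_n)\ge j_0+n/20-218k_j\ge n/30$, because $218k_j\le j/60$ and $j\le j_0+n$. □

Climbing is much easier when the proposal may change freely. The next lemma applies to a general target.

**Lemma 3.3.** *Suppose that $U$ is Lipschitz and $U(x)\to\infty$ as $|x|\to\infty$. For each $x$ there is a symmetric density $\hat q_x$, the average of the uniform densities on two balls, with the following property. A Metropolis step from $x$ with proposal $\hat q_x$ never lowers $U$, and raises it by at least $0.99$ with probability at least $0.18$.*

Proof: Let $x+v$ be a point of the compact set $\{U\le U(x)+1\}$ farthest from $x$, with ties broken lexicographically. Maximality gives $U(x+v)=U(x)+1\le U(x-v)$. Take the balls centred at $\pm v$ with radius $1/(250\Lambda)$, where $\Lambda$ is the Lipschitz constant. The claim follows since $\frac12e^{-1.004}>0.18$. □

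We now return to the target of this section, and let the algorithm climb only during a window whose scale is random.

**Example 3.4.** *For each large $l$ put $n_l=2^{2l+4}$. Independently draw $J$ uniformly from $\{l+1,\dots,2l\}$ and $H$ uniformly from $\{1,\dots,2^l\}$. The $l$-th window is*
$$[n_l-2^{J+1}-H,\ n_l-2^J-H)\subset[n_l/2,n_l).$$
*Outside the windows use $q_0$. Inside them use one of two rules.*

*(A) At each time $n$, use $\frac12(q_0+\hat q_{X_n})$.*

*(B) Follow (A) for $h=\lceil2^{l/2}\rceil$ steps, reaching $x$. Next propose $\xi$ or $\pm v+\xi$, with probability $1/2$ each. Here $\xi\sim q_0$, and $x+v$ is a point of the first axis with $U(x+v)=U(x)-1$ (take $v=0$ if there is none). Then run Example 3.1 with $j_0=\lfloor h/50\rfloor$ until the window ends.*

**Proposition 3.5.** *Both algorithms satisfy Assumption 2.1, and neither is ergodic. Under (A), Assumption 2.3 holds and $\mathbf ED_n=O((\log n)^{-1})$. Under (B), $\mathbf ED_n=O((\log n)^{-3})$.*

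Proof: The assumptions on the proposals are clear. Given $H$, the $l$ possible windows are disjoint. So a given time lies in the $l$-th window with probability at most $1/l$, which gives the rate under (A).

Under (B), the non-zero values of $D_n$ caused by this window are $O(l^{-2})$, except at $h+3$ times. Because of the shift $H$, a given time is exceptional with probability at most $(h+3)2^{-l}$. Hence $\mathbf ED_n=O(l^{-3})$.

While (A) is followed, the increments of $U$, truncated above at $1$, are bounded and have conditional mean at least $0.08$. So $t$ such steps gain at least $t/20$, with probability tending to one as $t\to\infty$. Under (B), the step to the axis is then made with probability at least $1/4$, after which Proposition 3.2 applies.

Under either rule, for large $l$, the window thus ends with $U\ge2^J/60$ with probability at least $1/9$. At most $2^{J+1}$ steps remain before time $n_l$, and each lowers $U$ by at most $0.004$. Therefore $\mathbf P(U(X_{n_l})\ge2^l/200)\ge1/9$, and $(X_n)$ is not tight. □

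## 4 Multi-Step Drift Condition

The preceding examples rule out a simultaneous one-step geometric drift condition under Assumptions 2.1 and 2.2 alone. We use instead a drift over a number of steps that may grow with the level of $U$, in the spirit of Meyn and Tweedie [11].

**Assumption 4.1** (Multi-Step Drift). *There are a compact set $C$, constants $s\in(0,1/2]$ and $\lambda\in(0,1)$, and a non-decreasing positive integer function $m(L)=O(\log L)$, $L\ge2$, with the following property. Whenever $\gamma\in\mathcal Y$, $U(x)\le L$ and $m=m(L)$,*
$$\mathbf E_{x,\gamma}\big[e^{s(U(X_m)-U(x))/m};\ X_0,\dots,X_m\notin C\big]\le\lambda .$$

The next proof combines the coupling of [14] with a decomposition at the last visit to $C$, as in [1].

**Proposition 4.1.** *Suppose that Assumption 4.1 holds, and put $m_n=m(n^2)$. There are $\epsilon>0$ and, for each starting point, a function $\psi$ with $\psi(u)\to0$ as $u\to\infty$, such that for all $n\ge2$,*

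$$\mathbf P(U(X_n)>u)\le\psi(u)+\mathbf P\big(m_n(m_n-1)D_n^*>\epsilon\big). \tag{5}$$

Proof: Put $\beta=(1-\lambda)/6$ and $\lambda_1=(1+\lambda)/2$. Choose $\epsilon>0$ so that $\lambda_2=\lambda_1\beta^{-2\epsilon/\beta^2}<1$.

*One block.* Let $m=m(L)$. Call the block from time $t$ to time $t+m$ *fast* if $(m-1)\sum_{i=t}^{t+m-2}D_i>\beta^2$. Put
$$Z=e^{s(U(X_{t+m})-U(X_t))/m},\qquad A=\{U(X_t)\le L;\ X_t,\dots,X_{t+m}\notin C\}.$$
By (2) and Jensen's inequality, $\mathbf E[Z^2\mid\mathcal G_t]\le2$.

Given $\mathcal G_t$, couple the algorithm step by step with a $P_{\Gamma_t}$-chain started at $X_t$. If they agree at time $i$, they separate at the next step with conditional probability at most $\sum_{l=t}^{i-1}D_l$. This sum is $\mathcal G_i$-measurable and vanishes for $i=t$. On a block that is not fast, it is at most $\beta^2/(m-1)$ for each of the other $m-1$ values of $i$. So the event that the chains separate and the block is not fast has conditional probability at most $\beta^2$.

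We use Assumption 4.1 where the chains agree, and the Cauchy–Schwarz inequality elsewhere, to get

$$\mathbf E\big[Z\,\beta^{\mathbf 1(\text{fast})}\mathbf 1_A\mid\mathcal G_t\big]\le\lambda+\sqrt2\beta+\sqrt2\beta\le\lambda_1. \tag{6}$$

*The last excursion.* Let $u_0=U(X_0)\vee\max_CU$ and $\Omega_n=\{m_n(m_n-1)D_n^*\le\epsilon\}$. At least one of the events
$$A_h=\{U(X_{n-h})\le u_0;\ X_i\notin C\text{ for }n-h<i\le n\},\qquad0\le h\le n,$$
occurs. By (2) and Markov's inequality,

$$\mathbf P\Big(A_h,\ \max_{n-h\le i\le n}U(X_i)>u\Big)\le2^{h+1}e^{u_0-u}. \tag{7}$$

Take $L=h^2$ and $m=m(h^2)\le m_n$. Lay out $j=\lfloor(h-1)/m\rfloor$ consecutive blocks starting at time $n-h+1$. For $h$ larger than a constant $h_0$ we have $j\ge h/(2m)$. On $\Omega_n$, the number of fast blocks is then at most
$$(m-1)hD_n^*/\beta^2\le2\epsilon j/\beta^2 .$$

The product over these blocks of the variables in (6) has conditional mean at most $\lambda_1^j$, given $\mathcal G_{n-h+1}$. On $A_h\cap\Omega_n$, if $U$ stays at most $h^2$, this product is at least $e^{-U(X_{n-h+1})}\beta^{2\epsilon j/\beta^2}$, because $U\ge0$. Using (7), Markov's inequality and (2), we obtain
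$$\mathbf P(A_h\cap\Omega_n)\le p_h:=2^{h+1}e^{u_0-h^2}+2e^{u_0}\lambda_2^{\,h/(2m(h^2))}.$$
The sequence $p_h$ is summable and does not depend on $n$. For $h\le H$ we use (7) instead. This gives (5) with
$$\psi(u)=\inf_{H\ge h_0}\Big(2^{H+2}e^{u_0-u}+\sum_{h>H}p_h\Big).\qquad\square$$

**Remark 4.1.** BRR use (1) to obtain $P_\gamma\pi^{-s}\le\lambda\pi^{-s}$ outside a compact set, and by Jensen's inequality one may take $s\le1/2$. This is Assumption 4.1 with $m\equiv1$. The last term of (5) then vanishes, so Proposition 4.1 includes their case, with no restriction on the adaptation.

## 5 Adaptive Metropolis Algorithms

### 5.1 Light-tailed targets

Our only requirement on the target concerns the non-adaptive kernel $P_0$.

**Assumption 5.1** (Spectral Gap). *There is $\kappa\in(0,1)$ such that, for all $f\in L^2(\pi)$,*
$$\mathcal E(f):=\frac12\iint(f(x+z)-f(x))^2\,[\pi(x)\wedge\pi(x+z)]\,q_0(z)\,dz\,dx\ge\kappa\operatorname{Var}_\pi f .$$

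This holds whenever $P_0$ is geometrically ergodic [13]. It is also preserved when a bounded continuous function is added to $U$, since both sides change by bounded factors. Thus it demands neither smoothness nor regular contours. We first check that it covers the targets of BRR.

**Lemma 5.1.** *Assumption 2.2 implies Assumption 5.1, for every $\delta>0$.*

Proof: There are $\beta,\epsilon>0$ such that $\langle\nu(y),\nabla U(y)\rangle\ge\beta\vee3\epsilon|\nabla U(y)|$ for large $|y|$. For such $y$, we have $\langle\xi,\nabla U(y)\rangle\ge\beta/3$ whenever $|\xi-\nu(y)|\le2\epsilon$. The set
$$Z(x)=\{z:\delta/2\le|z|\le\delta,\ |\nu(z)+\nu(x)|\le\epsilon\}$$
has $q_0$-mass $p>0$, independent of $x$. Choose an integer $k$ with $e^{-k\beta\delta/6}\le p/4$.

Let $B$ be a large centred ball. For $x\notin B$ and $z\in Z(x)$, the function $U$ falls by at least $\beta\delta/6$ at each step of the path $x,x+z,\dots,x+kz$. Hence
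$$f(x)^2\pi(x)\le\frac p2(f^2\pi)(x+kz)+2k\sum_{i<k}\big(f(x+iz+z)-f(x+iz)\big)^2[\pi(x+iz)\wedge\pi(x+iz+z)].$$
Integrate against $q_0(z)\,dz\,dx$ over these $x$ and $z$, and enlarge the domain on the right to $\mathbb R^{2d}$. This gives $p\,\pi(f^2\mathbf 1_{B^c})\le\frac p2\pi(f^2)+4k^2\mathcal E(f)$, so
$$\pi(f^2)\le2\pi(f^2\mathbf 1_B)+8k^2p^{-1}\mathcal E(f).$$

We may subtract a constant so that $\int_Bf\,dx=0$. Then $\pi(f^2\mathbf 1_B)\le c\iint_{B\times B}(f(y)-f(x))^2\,dx\,dy$. Cut each segment $[x,y]$ into $l=\lceil\operatorname{diam}(B)/\delta\rceil$ equal steps $z=(y-x)/l$, and apply the Cauchy–Schwarz inequality. The maps $(x,y)\mapsto(x+iz,z)$ have constant Jacobian, and $\pi$ is bounded below on $B$. So the double integral is at most $c\,\mathcal E(f)$. □

From now on, $C$ is a closed ball with $\pi(C)\ge1/2$, $F=C^c$, and $\rho=1-\theta\kappa/2$. Regard $q_\gamma$ as a mixture in which $q_0$ has weight $\theta$. Let $\sigma\ge1$ be the first step at which a proposal from that component is accepted. Part (a) of the next lemma is a version of necessary conditions for geometric ergodicity in [15] and [10].

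**Lemma 5.2.** *Under Assumptions 2.1 and 5.1 the following hold.*

*(a) The acceptance probability of $P_0$ is at least $\kappa$ everywhere, and $U(x)\ge b|x|-b'$ for some $b,b'>0$.*

*(b) If $Q\ge\theta q_0$ is symmetric, then $\mathbf 1_FP_Q\mathbf 1_F$ has norm at most $\rho$ on $L^2(\pi)$.*

*(c) $\mathbf P_{x,\gamma}(\sigma>k)\le\rho^k$. The measure $\mathbf P_{x,\gamma}(\sigma=i,X_i\in\cdot)$ has a $\pi$-density $h_i$ with $\pi(h_i^2)\le c\,2^ie^{U(x)}$.*

*(d) $\sup_\gamma\|P_\gamma^n(x,\cdot)-\pi\|\to0$, uniformly for $x$ in compact sets.*

Proof: (a) The acceptance probability $\alpha_0$ is continuous, and $\pi(\alpha_0\mathbf 1_A)\ge\mathcal E(\mathbf 1_A)\ge\kappa\pi(A)\pi(A^c)$. Shrinking $A$ to a point gives $\alpha_0\ge\kappa$.

Put $\tau(t)=\pi(|x|>t)$. Once $\tau(t)\le1/2$,
$$\tau(t)-\tau(t+\delta)\ge\mathcal E(\mathbf 1_{\{|x|>t\}})\ge\kappa\tau(t)/2 .$$
So $\tau$ decays exponentially. The bound on $U$ follows from $\kappa\pi(x)\le\alpha_0(x)\pi(x)\le\|q_0\|_\infty\tau(|x|-\delta)$.

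(b) If $f$ vanishes on $C$, then $\operatorname{Var}_\pi|f|\ge\pi(f^2)/2$. Therefore
$$|\langle f,P_Qf\rangle_\pi|\le\langle|f|,P_Q|f|\rangle_\pi\le\pi(f^2)-\theta\mathcal E(|f|)\le\rho\,\pi(f^2).$$
The claim follows by self-adjointness.

(c) The first claim follows from (a). By (2), $h_i\le\|q_0\|_\infty\mathbf E_{x,\gamma}[1/\pi(X_{i-1})]\le c\,2^ie^{U(x)}$. Also $\pi(h_i)\le1$.

(d) Let
$$\mathcal E^+(f)=\langle f,(I+P_0)f\rangle_\pi=\tfrac12\iint(f(x)+f(y))^2\,\pi(dx)P_0(x,dy).$$
Then $\mathcal E^+(f)\ge\mathcal E(|f|)\ge\kappa\operatorname{Var}_\pi|f|$. On a fixed ball $B$ of diameter $\delta$ we have $P_0(x,dy)\ge c\,\pi(dy)$, so $\mathcal E^+(f)\ge c\,\pi(f^2\mathbf 1_B)$. Since $\pi(B)\pi(|f|)^2\le2\pi(f^2\mathbf 1_B)+2\operatorname{Var}_\pi|f|$, it follows that $\mathcal E^+(f)\ge c\,\pi(f^2)$.

Thus $P_0$ has norm less than one on mean-zero functions. By Assumption 2.1, all the $P_\gamma$ have norm at most some $\rho_1<1$ there. Hence, for $k\le n$,
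$$\|P^n_\gamma(x,\cdot)-\pi\|\le\rho^k+\sum_{i\le k}\pi(h_i^2)^{1/2}\rho_1^{\,n-i}.$$
Let $n\to\infty$ and then $k\to\infty$. □

The sublevel sets of $U$ have only polynomial volume. This lets the $L^2$ contraction produce a drift after logarithmically many steps.

**Proposition 5.3** (Arbitrary proposals). *Assumptions 2.1 and 5.1 imply Assumption 4.1, with $s=1/2$ and $m(L)=\lceil A\log L\rceil$ for some constant $A$.*

Proof: Put $V=e^{U/2}$. Let $U(x)\le L$ and $k\le m$. Define
$$R=(L+2m+b')/b,\qquad E=\{\sigma\le k,\ |X_m|\le R\}.$$
By Lemma 5.2(a),(c) and (2), $\mathbf P_{x,\gamma}(E^c)\le\rho^k+2^me^{-2m}\le2\rho^k$.

Since $V^2\pi$ is constant, the function $f=V\mathbf 1_{\{|\cdot|\le R\}}$ has $L^2(\pi)$ norm $cR^{d/2}$. The Markov property at $\sigma$ and Lemma 5.2(b),(c) give
$$\mathbf E_{x,\gamma}[V(X_m);\,E,\ X_0,\dots,X_m\in F]\le\sum_{i\le k}\big\langle h_i,(\mathbf 1_FP_\gamma\mathbf 1_F)^{m-i}f\big\rangle_\pi\le c_k\rho^mR^{d/2}V(x),$$
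where $c_k$ does not depend on $x,\gamma,L,m$.

The variable $(V(X_m)/V(x))^{1/m}$ has second moment at most $2$. Apply Jensen's inequality on $E$ and the Cauchy–Schwarz inequality on $E^c$. The expectation in Assumption 4.1 is then at most
$$\rho\,(c_kR^{d/2})^{1/m}+2\rho^{k/2}.$$
Choose $k$ so that the second term is at most $(1-\rho)/4$. With $m=\lceil A\log L\rceil$, the first term tends to $\rho$ as $A\to\infty$, uniformly in $L\ge2$. For large $A$ we may therefore take $\lambda=(1+\rho)/2$. □

For proposals of bounded shape the logarithm can be dropped. The method of passing from $L^2$ to $L^\infty$ by counting the volume that a power of an operator can reach goes back to Hulanicki [9]; see also Barnes [3]. We need it uniformly over ellipsoids of unrelated sizes and orientations, and for this we change the norm each time a new ellipsoid is used.

**Proposition 5.4** (Bounded shape). *Assumptions 2.1, 2.3 and 5.1 imply Assumption 4.1, with $s=1/2$ and $m(L)$ constant.*

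Proof: All functions in this proof are non-negative. With $V=e^{U/2}$, put $T_Qf=V^{-1}\mathbf 1_FP_Q(\mathbf 1_FVf)$. Explicitly,

$$T_Qf(x)=M_Q(x)f(x)+\int\mathbf 1_F(x)\mathbf 1_F(x+z)\,e^{-|U(x+z)-U(x)|/2}f(x+z)\,Q(dz), \tag{8}$$

where $M_Q$ is $\mathbf 1_F$ times the rejection probability. The operator $T_Q$ has norm at most $1$ on $L^2(dx)$, and at most $2$ in the supremum norm. By Jensen's inequality, it suffices to find $m$ such that $\sup_{\gamma,x}T^m_{q_\gamma}1(x)<1$.

*Splitting the proposal.* Apply Assumption 2.3 with $\eta=(1-\rho)/4$. After adding $q_0$ and the reflected ellipsoids, we may suppose that $u=u_1+\dots+u_r$ is symmetric and $u\ge q_0$. The integer $r$ is still independent of $\gamma$. Write the ellipsoids as $\mu_i+E_i$, with $E_i$ centred.

Put $q''=(q_\gamma-u)_+$, $p=\int q''\le\eta$, and $q'=(q_\gamma\wedge u)/(1-p)$. Then

$$T_{q_\gamma}=(1-p)\,T_{q'}+\int T_z\,q''(z)\,dz, \tag{9}$$

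where $T_z$ corresponds to the uniform distribution on $\{z,-z\}$.

Since $q'\ge\theta q_0$, Lemma 5.2 shows that $T_{q'}$ has $L^2(dx)$ norm at most $\rho$, and that $M:=M_{q'}\le\rho$. Splitting $q'=\sum_iq'u_i/u$ in the integral in (8) gives
$$T_{q'}=M+K_1+\dots+K_r,\qquad K_if(x)\le2\int f(x+z)u_i(z)\,dz .$$
For $I\subset\{1,\dots,r\}$ put $T_I=M+\sum_{i\in I}K_i$. This operator is dominated by $T_{q'}$, so its $L^2(dx)$ norm is at most $\rho$.

*A family of norms.* Put $\|f\|_\emptyset=\sup f$. For $I\ne\emptyset$ put
$$E_I=\sum_{i\in I}E_i,\qquad\|f\|_I^2=\sup_x\frac1{|E_I|}\int_{x+E_I}f^2 .$$
We first claim that, for $i\notin I$,

$$\|K_if\|_I\le2^{d+1}\|f\|_{I\cup\{i\}}. \tag{10}$$

Indeed, $(K_if)^2(x)\le4\int f^2(x+z)u_i(z)\,dz$, which settles the case $I=\emptyset$. For the other cases, it is enough to show that the convolution $h$ of the uniform densities on two convex bodies $A,B$ satisfies $h\le4^d/|A+B|$. If $w=w_A+w_B$ with $w_A\in A$ and $w_B\in B$, then
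$$A\cap\big(\tfrac12(z+w)-B\big)\supset\tfrac12\big(w_A+A\cap(z-B)\big).$$
Thus $h\ge2^{-d}h(z)$ on $\frac12(z+A+B)$, and integrating gives the bound.

Next let $\Pi_I$ be any product of $l\le m$ factors, of which $j$ have the form $T_z$ and the rest equal $T_I$. We claim that

$$\|\Pi_If\|_I\le N_m\,2^j\rho^{\,l-j}\|f\|_I,\qquad N_m=(2m+3)^{r+d}. \tag{11}$$

For $I=\emptyset$ this follows from the bounds in the supremum norm. Otherwise, the values of $\Pi_If$ on $x+E_I$ involve only the values of $f$ on a union of at most $3^j(m+1)^r$ translates of $(m+1)E_I$. To see this, note that each $T_z$ contributes a shift $0$ or $\pm z$, and that each centre $\mu_i$ is used between $0$ and $m$ times. By the usual volume argument, $(m+1)E_I$ is covered by $(2m+3)^d$ translates of $E_I$. Restrict $f$ to the union and use the $L^2(dx)$ bound $\rho^{l-j}$ for $\Pi_I$. This proves (11).

*Expansion.* Consider a product $\Pi$ of $m$ factors, of which $j$ have the form $T_z$ and the rest equal $T_{q'}$. Expand each $T_{q'}$ as $M+\sum_iK_i$. Group the terms according to the leftmost position, if any, at which each $K_i$ occurs. There are at most $(m+1)^r$ groups, and each sums to an operator of the form
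$$\Pi_\emptyset\,K_{i_1}\,\Pi_{\{i_1\}}\,K_{i_2}\,\Pi_{\{i_1,i_2\}}\cdots K_{i_k}\,\Pi_{\{i_1,\dots,i_k\}},\qquad k\le r.$$
Apply (11) and (10) alternately from the left, and use $\|1\|_I=1$. This gives
$$\sup\Pi1\le N_m'\,2^j\rho^{m-j},\qquad N'_m=(m+1)^rN_m^{r+1}(2^{d+1}/\rho)^r .$$
Finally, expanding the $m$-th power of (9),
$$\sup T_{q_\gamma}^m1\le N_m'\big((1-p)\rho+2p\big)^m\le N_m'\Big(\frac{1+\rho}2\Big)^m .$$
Since $N_m'$ is a polynomial in $m$ which does not depend on $\gamma$, this is less than one for large $m$. □

**Theorem 5.5.** *Let the target satisfy Assumption 2.2, or more generally Assumption 5.1. Consider an adaptive Metropolis algorithm satisfying Assumption 2.1. Put $a=0$ if Assumption 2.3 holds, and $a=2$ otherwise. If*
$$(\log n)^aD_n^*\to0\quad\text{in probability},$$
*then Containment holds and the algorithm is ergodic. This is the case under any one of the following conditions:*

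*(i) $D_n=o((\log n)^{-a})$ almost surely;*

*(ii) $\mathbf ED_n=o((\log n)^{-a-1})$;*

*(iii) the proposal is changed, in any manner, only when an independent coin with success probability $o((\log n)^{-a})$ succeeds.*

*For every $d\ge2$ and both values of $a$, ergodicity can fail, even under Assumption 2.2, if $o$ is replaced by $O$ in (i) or (ii).*

Proof: By Lemma 5.1 and Propositions 5.3 and 5.4, Assumption 4.1 holds with $m_n^2=O((\log n)^a)$. The last term of (5) therefore tends to zero, so $U(X_n)$ is bounded in probability. The sublevel sets of $U$ are compact by Lemma 5.2(a), and Lemma 5.2(d) then gives Containment. Diminishing Adaptation holds because $D_{n-1}\le D_n^*$. Theorem 2.1 gives ergodicity, and Lemma 2.2 covers (i)–(iii).

For $a=2$, the last statement follows from Proposition 3.2 and from rule (B) in Proposition 3.5. For $a=0$, rule (A) covers both cases. □

Ergodic averages need one logarithm less than (ii). For $a=0$, the hypothesis of the next result is exactly Diminishing Adaptation.

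**Corollary 5.6.** *Let the target, the proposals and $a$ be as in Theorem 5.5, and suppose only that $(\log n)^a\mathbf ED_n\to0$. Then $\frac1N\sum_{n\le N}f(X_n)\to\pi(f)$ in probability, for every bounded measurable $f$.*

Proof: The one-sided Hardy–Littlewood inequality states that $\#\{n\le N:D_n^*>t\}\le t^{-1}\sum_{i<N}D_i$. Taking $t=\epsilon/m_N^2$ shows that the last term of (5) tends to zero in Cesàro mean.

Let $0\le f\le1$ and fix $k$. The coupling used for (6) gives
$$\mathbf E\big|\mathbf E[f(X_{n+k})\mid\mathcal G_n]-\pi(f)\big|\le\mathbf P(U(X_n)>u)+\sup_{\gamma,\,U(x)\le u}\|P_\gamma^k(x,\cdot)-\pi\|+k\sum_{i=n}^{n+k-1}\mathbf ED_i .$$
The upper limit of the Cesàro means of the right side can be made arbitrarily small, by choosing first $u$ and then $k$. The variables $f(X_{n+k})-\mathbf E[f(X_{n+k})\mid\mathcal G_n]$ are bounded, centred, and uncorrelated at lags $k$ or more. So their averages tend to zero in $L^2$, and the result follows. □

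**Example 5.7.** *Let $\pi(x)\propto e^{-|x|}$. Propose from a mixture, with fixed positive weights, of $N(0,\Sigma_n)$ and the uniform distribution on the centred ball of radius $\Delta$. For this family, BRR [2, Proposition 5.12] obtain Containment when $\Delta$ is large enough to force (1). Theorem 5.5 applies for every $\Delta>0$. It allows any rule for choosing positive definite matrices $\Sigma_n$ such that $\Sigma_n^{-1/2}\Sigma_{n+1}\Sigma_n^{-1/2}\to I$ almost surely. It also allows any rule at all, if updates are made with independent probabilities $p_n\to0$. No bounds on the eigenvalues are needed.*

### 5.2 Heavy-tailed targets

BRR [2, Theorem 5.13] also consider hyperbolic tails, where $U(x)$ and $|\nabla U(x)|$ are of order $|x|^\alpha$ and $|x|^{\alpha-1}$ with $0<\alpha<1$. There they assume that the proposals have a common compact support. Without some restriction of this kind, Theorem 5.5 does not extend to any such target.

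**Proposition 5.8.** *Let $U$ be continuously differentiable, with $|\nabla U(x)|\to0$ as $|x|\to\infty$. There is a non-ergodic adaptive Metropolis algorithm which satisfies Assumptions 2.1 and 2.3, and for which $D_n$ is bounded by a deterministic sequence tending to zero. For hyperbolic tails, this sequence is $O(n^{-b})$ for some $b>0$.*

Proof: Since $U$ is Lipschitz and $e^{-U}$ is integrable, $U(x)\to\infty$. So Lemma 3.3 applies. Moreover,
$$\omega(u):=\sup\{|U(x+z)-U(x)|:U(x)\ge u,\ |z|\le\delta\}\downarrow0 .$$
Put $w_i=i^{-1/4}\vee20\,\omega(\sqrt i)$, and take $n_0$ large enough that $w_{n_0}\le1/2$. At time $n$, with $i=n+n_0$, use the proposal $(1-w_i)q_0+w_i\hat q_{X_n}$. Both assumptions hold, and $D_n\le w_i$. For hyperbolic tails $\omega(u)=O(u^{-(1-\alpha)/\alpha})$, which gives the polynomial rate.

Start with $U(X_0)\ge n_0$. As long as $U(X_n)\ge\sqrt i$, the next increment of $U$, truncated above at $1$, lies in $[-1,1]$. Its conditional mean is at least $0.17w_i-\omega(\sqrt i)\ge0.1\,i^{-1/4}$.

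Suppose that $U(X_n)<\sqrt i$ for the first time at $n$. For large $n_0$, the martingale part of the sum of the truncated increments is then at most
$$\sqrt i-n_0-0.1\,n\,i^{-1/4}\le-0.05\,i^{3/4}.$$
By Azuma's inequality, this has probability at most $e^{-c\sqrt i}$. The sum over $i\ge n_0$ is less than $1/2$ for large $n_0$. Hence $U(X_n)\to\infty$ with probability at least $1/2$. □

## 6 Conclusions and Discussion

Condition (1) makes the inward moves strong enough to overcome any adaptation in a single step. Theorem 5.5 shows that an arbitrarily small fixed component does the same job over several steps, if the kernel changes little in the meantime. At level $U=L$, the number of steps needed is $O(\log L)$ in general, and is bounded for proposals of bounded shape. The square of this number gives the almost sure thresholds. The additional logarithm in mean counts the time scales on which a burst of adaptation can be hidden.

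The hypothesis on the adaptation is slightly stronger than Diminishing Adaptation, and Section 3 shows that this is unavoidable once (1) is dropped. In Example 3.1 the adaptation diminishes surely and the kernels have a uniform spectral gap, yet the chain escapes to infinity with positive probability. This failure of $L^2$ bounds to give uniform pointwise bounds is analogous to the failure of norm-controlled inversion in convolution algebras studied by Nikolski [12].

The target of Section 3 is not log-concave and needs two coordinates. We do not know whether $D_n\to0$ almost surely suffices for arbitrary proposals when the target is log-concave, and we do not claim that the logarithmic rates for arbitrary proposals are sharp when $d=1$. Our proofs also use a fixed component with a density on $\mathbb R^d$, so they do not cover the Metropolis-within-Gibbs algorithms of [2, Section 6].
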